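# A THRESHOLD FOR CONTINUOUS EQUILIBRIA IN NO-GAP BARGAINING

Claude

*Autonomous unpublished manuscript*

This paper shows how far the bargaining application of the generalized Theorem of the Maximum (Ausubel and Deneckere, 1990) can be strengthened from weak-Markov to continuous, or strong-Markov, equilibrium. A seller with zero cost makes all the offers, the discount factor is δ, and the buyer's valuation has a density on [0,1] that varies by a factor of at most κ. For large κ, a continuous equilibrium exists for every such density if $(1-\delta)\kappa^2\ln\kappa\le 1$, and fails to exist for some polynomial density if $(1-\delta)\kappa^2\ln\kappa\ge 4+o(1)$.

## 1. Introduction.

A player in a dynamic game maximizes an objective that is built from the strategies of the other players. When those strategies jump, so may the objective, and Berge's (1963) Theorem of the Maximum no longer applies. Ausubel and Deneckere (1990), building on Leininger (1984), extended the theorem to discontinuous objectives.

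Their economic case for the extension comes from bargaining. A seller makes repeated offers to a buyer whose valuation is private, and both discount by $\delta$. In a *weak-Markov* equilibrium, the buyer uses a fixed reservation price, and the seller's offer depends on her current belief and her previous offer. In a *strong-Markov* equilibrium, it depends on her belief alone. The generalized maximum theorem underlies the following result:

**Existence Theorem** (Ausubel and Deneckere, 1989, Theorem 4.2): For every distribution of valuations on [0,1] and every $\delta\in(0,1)$, there is a weak-Markov equilibrium.

Ausubel and Deneckere (1990, Section 4) add that existence often fails if actions must be continuous in the state. We ask how often, and hence how far their conclusion can be improved. We treat the "no-gap" case, in which the lowest valuation equals the seller's cost.

Fudenberg, Levine and Tirole (1985) distinguished the two Markov properties and showed that strong-Markov equilibria need not exist. Without a gap, continuous equilibria are known in closed form for the uniform and power distributions (Stokey, 1981; Sobel and Takahashi, 1983). Gul, Sonnenschein and Wilson (1986) showed that there can be a continuum of stationary equilibria, but at most one with analytic strategies. We know of no earlier theorem that gives continuous equilibria for a general class of no-gap distributions, or that bounds the patience they require.

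This paper does both. Consider densities on [0,1] that vary by a factor of at most $\kappa$. First, we construct polynomial densities with no continuous equilibrium whenever $(1-\delta)\kappa^2>1$. For any $C>4$ and large $\kappa$, we do so whenever $(1-\delta)\kappa^2\ln\kappa\ge C$. Second, we show that this lower bound is asymptotically sharp to within a factor of four. For large $\kappa$, every density in the class, smooth or not, has a continuous equilibrium if $(1-\delta)\kappa^2\ln\kappa\le1$. Third, under conditions at the two ends of the support, we characterize the distributions that have continuous equilibria for all $\delta$ near one.

The examples and the matching existence theorem are in Section 2. Section 3 treats a fixed distribution, and Section 4 applies the construction to the uniform distribution.

## 2. The Main Theorems.

Throughout, $F$ is a continuous, strictly increasing distribution function on [0,1], with $F(0)=0$ and $F(1)=1$. The buyer's type $y$ is uniform on [0,1], and his valuation is $v(y)=F^{-1}(y)$. The seller's cost is zero. A density has ***ratio at most*** $\kappa$ if its values lie in $[\mu,\kappa\mu]$ for some $\mu>0$. We write $\epsilon=1-\delta$ and $[x]_+=\max\{x,0\}$.

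In a weak-Markov equilibrium, type $y$ accepts the offers at or below $P(y)$, where $P:[0,1]\to[0,1]$ is nondecreasing. The types who have not accepted form an interval $[0,q]$, and $q$ is the state. Let $R(q)$ be $q$ times the seller's continuation profit. The standard equilibrium conditions (Gul, Sonnenschein and Wilson, 1986; Ausubel and Deneckere, 1989) are

$$R(q)=\max_{0\le y\le q}f(y,q),\qquad f(y,q)=(q-y)P(y)+\delta R(y),\tag{1}$$

$$P(q)=\epsilon v(q)+\delta\sigma(q),\qquad \sigma(q)\in\operatorname{conv}P(m(q)).\tag{2}$$

Here $m(q)$ is the set of maximizers in (1), and $\sigma(q)$ is the expected offer that follows a rejection of $P(q)$. Condition (2) makes type $q$ indifferent about waiting. A ***continuous equilibrium*** is a solution $(P,R,\sigma)$ of (1) and (2) in which all three functions are continuous. In such an equilibrium, the seller's problem satisfies Berge's hypotheses.

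Any solution in which $P$ has no jump in (0,1) yields a continuous equilibrium.[1] Such solutions correspond to the strong-Markov equilibria. Indeed, all offers within a jump of $P$ lead to the same state, and the marginal type cannot be indifferent at all of them if his continuation payoff depends on the state alone. Conversely, in a continuous equilibrium, Lemma 1(a) below shows that the seller can always offer $\sigma(q)$.

> [1] We have $\sigma\le P$, so (2) gives $0\le P\le v$, and $P$ is continuous at 0. The function $R$ is nonnegative and nondecreasing. If $q<q'$ and $y\in m(q')$, then either $y\le q$ and $R(q')-R(q)\le q'-q$, or $y>q$ and $\epsilon R(q')\le q'-q$. Hence $R$ is continuous. Now replace $P(1)$ and $\sigma(1)$ by their left limits. This leaves (1) unchanged, and (2) holds at 1 because $m$ is upper hemicontinuous (u.h.c.).

We will twice use an identity that follows from $P=\epsilon v+\delta\sigma$ alone:

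$$f(y,q)-R(q)=\epsilon\,[v(y)(q-y)-R(q)]-\delta D(y,q),\tag{3}$$

where $D(y,q)=R(q)-R(y)-\sigma(y)(q-y)$. The first lemma collects the usual monotonicity, envelope and first-order conditions, without assuming differentiability.

**Lemma 1:** In a continuous equilibrium:

(a) $0\le\sigma\le P\le v$, $\sigma$ is nondecreasing, $R(0)=0$ and $R'=\sigma$. There is a continuous nondecreasing selection $t$ from $m$, with $\sigma=P\circ t$ and $0<t(q)<q$ for $q>0$.

(b) For all $q$, $\ \frac{\epsilon q}{2}v(q/2)\le R(q)\le v(t(q))(q-t(q))$. For $y\le x$,
$$\epsilon R(y)\ge\int_y^x[P(y)-\sigma(z)]\,dz.\tag{4}$$

(c) For $0<y<t(1)$, let $T(y)=\min\{q:t(q)\ge y\}$. On this interval, $P$ and $v$ are locally Lipschitz, and $P'(y)=\epsilon v(y)/(T(y)-y)$ almost everywhere. At every point of the interval where $v'$ exists,
$$(T(y)-y)\,v'(y)\le v(y).\tag{5}$$

(d) For $0<q<t(1)$,
$$R(q)=\int_0^q v(z)\left[1-\frac{q-z}{T(z)-z}\right]_+dz.$$

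**Proof:** (a) The bounds follow from (2) and the monotonicity of $P$. Let $q<q'$, $y\in m(q)$ and $y'\in m(q')$. We claim that $P(y)\le P(y')$. This is clear if $y\le y'$. Otherwise both choices are feasible in both states, and adding the two optimality inequalities gives $(q'-q)(P(y')-P(y))\ge0$.

Thus $\sigma$ is nondecreasing, and $P$ is strictly increasing by (2). For $0<q<1$ and $y\in m(q)$, the claim and the continuity of $\sigma$ force $P(y)=\sigma(q)$. So $t=P^{-1}\circ\sigma$ is a selection from $m$, at the endpoints by continuity.

Condition (1) gives $R(0)=0$ and $R\ge0$. The choice $y=q/2$ then gives the lower bound in (b). For $q>0$, neither $f(0,q)=0$ nor $f(q,q)=\delta R(q)$ equals $R(q)$, so $0<t(q)<q$. For nearby states $0<q<q'$, each optimal choice is therefore feasible in the other state. This gives
$$(q'-q)\sigma(q)\le R(q')-R(q)\le(q'-q)\sigma(q'),$$
and hence $R'=\sigma$.

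(b) Since $R$ is convex, $D\ge0$. The upper bound follows from (3) at $y=t(q)$. Inequality (4) restates $R(x)\ge f(y,x)$.

(c) The function $T$ is nondecreasing, and $t(T(y))=y$. By (b), $T(y)-y\ge R(y)/v(y)>0$. For nearby $y<y'$, compare these two choices in the states $T(y)$ and $T(y')$. Using $\delta R'=P-\epsilon v$ and the monotonicity of $P$, we obtain
$$\frac{\epsilon\int_y^{y'}v}{T(y')-y}\le P(y')-P(y)\le\frac{\epsilon\int_y^{y'}v}{T(y)-y'}.$$
So $P$ is locally Lipschitz and has the stated derivative wherever $T$ is continuous. The claims about $v$ follow from $\epsilon(v(y')-v(y))\le P(y')-P(y)$.

(d) Let $y=t(q)$. The integrand vanishes for $z\le y$, and $T(z)>q$ for $z>y$. By (c) and integration by parts, $\epsilon$ times the integral is
$$\epsilon\int_y^qv-\int_y^q(q-z)P'(z)\,dz=(q-y)P(y)-\delta(R(q)-R(y))=\epsilon R(q).$$
Q.E.D.

Part (b) of the next lemma is a form of the Coase conjecture, which is proved in Gul, Sonnenschein and Wilson (1986) and, in a uniform version, in Ausubel and Deneckere (1989). We need an explicit bound because our distributions will vary with $\delta$.

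**Lemma 2:** In a continuous equilibrium:

(a) $(1-z)[v(z)-v(t(1))]\le\sigma(1)$ for all $z\in[0,1]$; and

(b) if $\sigma(1)\ge2\gamma>0$, then $\frac{\epsilon\gamma}{2}[F(\gamma)-F(\gamma/2)]\le(1-\gamma)^{\lfloor\gamma/\epsilon\rfloor}$.

**Proof:** (a) We may assume $z\ge t(1)$. By (4),
$$\epsilon\sigma(1)\ge\epsilon R(z)\ge(1-z)[P(z)-P(t(1))]\ge\epsilon(1-z)[v(z)-v(t(1))].$$

(b) Let $q_0=1$, $q_{j+1}=t(q_j)$ and $N=\lfloor\gamma/\epsilon\rfloor$. Since $P-\sigma=\epsilon(v-\sigma)\le\epsilon$, the offer $\sigma(q_j)$ falls by at most $\epsilon$ at each step. Hence $\sigma(q_N)\ge\gamma$. For $j<N$, Lemma 1 gives
$$R(q_j)-R(q_{j+1})\ge\gamma(q_j-q_{j+1})\ge\gamma R(q_j),$$
so $R(q_N)\le(1-\gamma)^N$. Also $q_N\ge F(\gamma)$, because $v\ge\sigma$. The choice $y=F(\gamma/2)$ in state $q_N$ therefore earns at least the left side of the asserted inequality. Q.E.D.

We can now give the examples. By (5), the seller must move slowly as she arrives at any valuation where the density is low. We place thin notches of low density close together. They barely change the distribution, but they slow her down everywhere.

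**Theorem 1:** (a) If $(1-\delta)\kappa^2>1$, there are polynomial densities of ratio at most $\kappa$ that have no continuous equilibrium. They can be taken arbitrarily close in $L^1$ to the uniform density.

(b) For every $C>4$ there is a $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ and $(1-\delta)\kappa^2\ln\kappa\ge C$, some polynomial density of ratio at most $\kappa$ has no continuous equilibrium.

**Proof:** Both parts use the same construction. Let $\phi$ be a piecewise constant density with values in $[1/K,\kappa/K]$, and let $v$ be its valuation function. Choose a continuous function with values in the same interval that equals $1/K$ at each point $j/n$ and is within $1/n$ of $\phi$ in $L^1$. Approximate it uniformly to within $1/n$ by a Bernstein polynomial, whose values also lie in that interval. Normalize this polynomial to a density $\phi_n$.

Then $\phi_n$ has ratio at most $\kappa$, and $\phi_n\to\phi$ in $L^1$. Consequently $F_n\to F$ and $v_n\to v$ uniformly. Moreover, $\phi_n(j/n)\to1/K$ uniformly in $j$.

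Fix $\delta$, and suppose that infinitely many $\phi_n$ have continuous equilibria. We take all limits along those $n$. Let $0<z\le q<\liminf t_n(1)$, and put $y_n=F_n(\lceil nv_n(z)\rceil/n)$. Then $y_n\ge z$, $y_n\to z$ and $v_n'(y_n)\to K$. Since $T_n(z)\le T_n(y_n)$, inequality (5) gives
$$\limsup T_n(z)\le z+v(z)/K.\tag{6}$$
The integrands in Lemma 1(d) are bounded by one, so Fatou's lemma gives
$$\limsup R_n(q)\le\int_0^q[v(z)-K(q-z)]_+\,dz.\tag{7}$$
In each part we contradict (7).

(a) Take $\phi\equiv1$ and $K=\kappa$. By Lemma 1,
$$v_n(t_n(1))\ge\sigma_n(1)\ge R_n(1)\ge\epsilon v_n(1/2)/2.$$
Hence $\liminf t_n(1)\ge\epsilon/4$, and we may take $q=\epsilon/5$. The right side of (7) is $q^2/(2(\kappa+1))$.

By (6) and Lemma 1(c), $\liminf P_n'\ge\epsilon\kappa$ almost everywhere on $(0,q)$. Fatou's lemma now yields
$$\liminf\delta R_n(q)=\liminf\int_0^q[(q-z)P_n'(z)-\epsilon v_n(z)]\,dz\ge\epsilon(\kappa-1)q^2/2.$$
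Thus $\epsilon(\kappa^2-1)\le\delta$. This says that $\epsilon\kappa^2\le1$, contrary to the hypothesis.

(b) By (a), we may assume $\epsilon\le\kappa^{-2}$. Fix $\gamma\in(0,1/100)$ so small that
$$(\tfrac12-\gamma)(\tfrac13-2\gamma)\sqrt C>\tfrac13.\tag{8}$$
Below, $\kappa$ is large in terms of $C$ and $\gamma$ only. Let $K=(1+2\kappa)/3$, and let $\phi$ equal $1/K$ on $[0,1/3]$ and $\kappa/K$ on $(1/3,1]$. Put $a=1/\kappa$. Then $v(a)>1/3$, $v(1/2)<2/3$, and $v'\ge K/\kappa>2/3$ almost everywhere.

A density of ratio at most $\kappa$ is at least $1/\kappa\ge\sqrt\epsilon$. If $\sigma_n(1)\ge2\gamma$, Lemma 2(b) would give $\epsilon^{3/2}\gamma^2/4\le(1-\gamma)^{\lfloor\gamma/\epsilon\rfloor}$, which is false for all small $\epsilon$. Hence $\sigma_n(1)<2\gamma$. Lemma 2(a) at $z=4/5$ then shows that $t_n(1)>3/5$ for large $n$.

So (6) and (7) apply with $q=1/2$. The right side of (7) is at most $(2/3)^2/(2K)<1/(3\kappa)$. Fix a large $n$ and drop the subscript. We have an equilibrium in which
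$$R(1/2)<\frac1{3\kappa},\qquad T(a)\le\frac3\kappa<\gamma,\qquad v(a)\ge\frac13,\qquad\sigma<2\gamma.\tag{9}$$

It remains to bound $R(1/2)$ from below. Let $d=\epsilon(1/3-2\gamma)$. For $y\in[a,\gamma]$ we have $P(y)\ge\sigma(y)+d$. Apply (4), with $x$ the last point of $[y,\gamma]$ at which $\sigma(x)\le\sigma(y)+d$:
$$\epsilon R(y)\ge\int_y^\gamma[\sigma(y)+d-\sigma(z)]_+\,dz.$$
Where the integrand is positive, $\sigma(z)\le\sigma(y)+d$ and $R(z)\ge R(y)$. Therefore
$$\epsilon(\sigma(y)+d)\ge\int_y^\gamma[\sigma(y)+d-\sigma(z)]_+\frac{R'(z)}{R(z)}\,dz.$$
Integrate over $y\in[a,\gamma]$ against the atomless measure $d\sigma(y)$, and reverse the order of integration. For $z\ge T(a)$ we have $\sigma(z)\ge P(a)\ge\sigma(a)+d$, so that
$$\int_a^z[\sigma(y)+d-\sigma(z)]_+\,d\sigma(y)=d^2/2.$$
It follows that
$$\epsilon(\sigma(\gamma)+d)^2\ge d^2\ln\frac{R(\gamma)}{R(T(a))}\ge d^2\ln\frac{\gamma\kappa}{3}.$$
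The last step uses (9) and the fact that $R(z)/z$ is nondecreasing. Finally, $R(1/2)\ge(1/2-\gamma)\sigma(\gamma)$, and so
$$\frac13>\kappa R(1/2)\ge(\tfrac12-\gamma)(\tfrac13-2\gamma)\left[\left(\frac{C\ln(\gamma\kappa/3)}{\ln\kappa}\right)^{1/2}-\frac1\kappa\right].$$
For large $\kappa$, this contradicts (8). Q.E.D.

For the densities in Theorem 1, every weak-Markov equilibrium has a jump in $P$ inside (0,1). The seller's objective is then discontinuous, although there is no gap and the density is a positive polynomial. The logarithm in part (b) comes from the thin lower third of the distribution, which nearly creates a gap and forces the seller's profit up.

We next show that these examples are close to the worst possible. Fix $c\in(0,1/e)$, and define
$$L(y)=\left(c\int_0^y(y-z)v(z)^2\,dz\right)^{1/2}.$$
Let $\mathcal S$ be the set of functions $\rho$ on [0,1] that are positive on (0,1], have an absolutely continuous derivative, and satisfy
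$$\rho(0)=\rho'(0)=0,\qquad cv^2\le\rho\rho''\le v^2\ \text{ almost everywhere}.$$
This set does not depend on $\delta$. Each $\rho\in\mathcal S$ is convex and increasing, so $\rho(y)=\int_0^y(y-z)\rho''(z)\,dz\ge L(y)^2/\rho(y)$. Hence $\rho\ge L$. Write $\eta=(\epsilon/\delta)^{1/2}$.

**Lemma 3:** Let $v$ be locally Lipschitz on (0,1], and let $v^2/L$ be integrable. Suppose every $\rho\in\mathcal S$ satisfies $\rho'\le\beta v$ and $\rho v'\le Bv^2$ almost everywhere, for constants $\beta,B\ge0$. If
$$\epsilon+\eta(\beta+B)<1/e-c,\tag{10}$$
then a continuous equilibrium exists.

**Proof:** We solve a truncated first-order condition by a fixed point argument. We then show, working down from $y=1$, that the truncation never binds.

*Step 1: the fixed point.* Let $\mathcal K$ be the set of functions $\sigma$ on [0,1] with $\sigma(0)=0$ and
$$0\le\sigma(y')-\sigma(y)\le\eta\int_y^{y'}v^2/L\quad\text{for all }y<y'.$$
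It is a nonempty, convex, compact subset of $C[0,1]$. Given $\sigma\in\mathcal K$, extend $\sigma$ and $v$ as constants to the right of 1. Define
$$R(q)=\int_0^q\sigma,\qquad P=\epsilon v+\delta\sigma,\qquad Q=1+\frac{R(1)}{\max\{1-\sigma(1),\,1/2\}},$$
and define $f$ by the formula in (1). The states in $(1,Q]$ are auxiliary. For $y\in[0,1]$, let $A(y)$ be the set of maximizers of $P(y)q-R(q)$ over $q\in[0,Q]$. Put
$$s(y)=\max A(y)-y,\qquad w(y)=\frac{\eta^2v(y)^2}{\max\{R(y),\eta L(y)\}}\quad(y>0).$$
If $s(y)>0$, let $h(y)$ be the point of $[cw(y),w(y)]$ nearest to
$$\eta^2\,[v(y)/s(y)-v'(y)].\tag{11}$$
If $s(y)\le0$, let $h(y)=w(y)$. This rule is continuous in $s(y)$ and $w(y)$. The function $h$ is measurable because $\max A$ is nondecreasing. Define $(\Phi\sigma)(y)=\int_0^yh$. Since $0\le h\le\eta v^2/L$, the map $\Phi$ takes $\mathcal K$ into itself.

Each $A(y)$ is an interval, and $\sigma=P(y)$ on its interior. Since $P$ is strictly increasing on [0,1], the set $A(y)$ is a singleton for all but countably many $y$. If $\sigma_n\to\sigma$ uniformly, Berge's theorem gives $s_n(y)\to s(y)$ wherever $A(y)$ is a singleton. By dominated convergence, $\Phi\sigma_n\to\Phi\sigma$ uniformly. Thus $\Phi$ is a continuous self-map of a nonempty compact convex set, and by Schauder's theorem it has a fixed point. From now on, $\sigma$ is that fixed point.

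We have $R''=h\ge cw$, and $\max\{R,\eta L\}$ is nondecreasing. Integrating twice gives $R\max\{R,\eta L\}\ge\eta^2L^2$, and hence $R\ge\eta L$. Therefore $w=\eta^2v^2/R$ and $R/\eta\in\mathcal S$. By hypothesis,
$$\sigma\le\eta\beta v,\qquad P/v\le\epsilon+\eta\beta,\qquad Rv'/v^2\le\eta B\ \text{ almost everywhere}.\tag{12}$$
In particular, $\sigma(1)<1/2$, and $\sigma<P$ on (0,1].

*Step 2: the top of the interval.* Define
$$G(y)=\max_{0\le q\le Q}\,[f(y,q)-R(q)].$$
The set of maximizers is $A(y)$. The function $G$ is continuous on [0,1] and locally Lipschitz on (0,1]. Since $P(1)>\sigma(1)$, we have $A(1)=\{Q\}$, and so
$$G(1)=\epsilon\,[(Q-1)(1-\sigma(1))-R(1)]=0.$$
Wherever $G$ and $P$ are differentiable, the envelope argument gives $G'=sP'-\epsilon v$. At almost every point where $s>0$ and $h$ equals (11), we have $P'=\epsilon v'+\delta h=\epsilon v/s$, and hence $G'=0$.

*Step 3: the length of a step.* Suppose $0<y\le1$ and $G=0$ on $[y,1]$. Let $q\in A(y)$ and $\ell=q-y$. Since $P(y)>\sigma(y)$ and $Q>1$, we have $\ell>0$. We claim that
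$$\frac1e-\frac{P(y)}{v(y)}\le\frac{R(y)}{v(y)\,\ell}<1.\tag{13}$$

For $z\in[y,q]$ we have $f(z,q)\le R(q)$, with equality at $z=y$. For $z\le1$, this holds because $G(z)=0$. For $z>1$, it holds because $f(z,q)=\delta R(q)+\epsilon(q-z)\le f(1,q)$.

Put $r=R(q)/v(y)$. Identity (3) at $y$, with $D\ge0$, gives $\ell\ge r>R(y)/v(y)$. This is the upper bound in (13).

For $r\le u\le\ell$, identity (3) at $z=q-u$ gives $\delta D(q-u,q)\ge\epsilon v(y)(u-r)$. The secant slope $g(u)=[R(q)-R(q-u)]/u$ has derivative $-D(q-u,q)/u^2$. Integrating from $r$ to $\ell$,
$$\delta\,[g(r)-g(\ell)]\ge\epsilon v(y)\,[\ln(\ell/r)-1+r/\ell].$$
Convexity and $q\in A(y)$ give $g(r)\le\sigma(q)\le P(y)$. The equality $f(y,q)=R(q)$ gives $g(\ell)=P(y)-\epsilon R(y)/\ell$. So the left side is at most $\epsilon R(y)/\ell\le\epsilon v(y)r/\ell$, and therefore $\ell\le er$. It follows that
$$v(y)\ell/e\le R(q)\le R(y)+\ell P(y),$$
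which is the lower bound in (13).

*Step 4: the truncation does not bind.* Let $y$ be as in Step 3. By (10), (12) and (13), the ratio $R(y)/(v(y)(q-y))$ lies in the open interval $(c+\eta B,\,1)$ for every $q\in A(y)$. By Berge's theorem, $A$ is u.h.c. and compact-valued. Hence, throughout a neighborhood of $y$ in (0,1], we have $s>0$ and $c+\eta B<R/(vs)<1$. By (12), almost everywhere in that neighborhood,
$$\eta^2\left(\frac vs-v'\right)=w\left(\frac R{vs}-\frac{Rv'}{v^2}\right)\in[cw,w].$$
So $h$ equals (11) there, and $G$ vanishes on the neighborhood by Step 2.

The least $y$ for which $G=0$ on $[y,1]$ must therefore be zero. Thus $G\equiv0$, and
$$P'=\epsilon v/s\quad\text{almost everywhere}.\tag{14}$$

*Step 5: equilibrium.* Since $G\equiv0$, we have $f(y,q)\le R(q)$ for all $y,q\in[0,1]$. Let $0<q\le1$. Because $P(0)\le\sigma(q)<P(q)$, some $y<q$ has $P(y)=\sigma(q)$. Then $q\in A(y)$, so $f(y,q)=R(q)$. This proves (1) and (2) at $q$. Both are immediate at $q=0$. Q.E.D.

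**Theorem 2:** Let $F$ have a measurable density of ratio at most $\kappa$. A continuous equilibrium exists in each of the following cases:

(a) $(1-\delta)\kappa^2(1+\ln\kappa)\le1/250$;

(b) $(1-\delta)\kappa^2\ln\kappa\le1$ and $\kappa\ge\kappa_1$, where $\kappa_1$ is an absolute constant.

**Proof:** We estimate $\beta$ and $B$ in Lemma 3. They are unchanged when $v$ and $\rho$ are multiplied by the same constant. For the estimates we may therefore assume $1\le v'\le\kappa$ almost everywhere, so that $y\le v(y)\le\kappa y$.

Let $k=(12/c)^{1/2}$. In the definition of $L$, insert first $v(z)\ge[v(y)-\kappa(y-z)]_+$ and then $v(z)\ge z$. This gives
$$L(y)\ge\frac{v(y)^2}{k\kappa},\qquad L(y)\ge\frac{y^2}{k}.\tag{15}$$
In particular, $v^2/L$ is bounded. Let $\rho\in\mathcal S$. Then $\rho''\le k\kappa$, so $M=\sup\rho/v^2$ is finite. Also
$$(\rho'^2)'\le2v^2\rho'/\rho.\tag{16}$$
Integrate (16) and reverse the order of integration. By (15), $\rho(y)/\rho(z)\le k\kappa Mv(y)^2/v(z)^2$, and so
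$$\rho'(y)^2\le2\int_0^y\ln\frac{\rho(y)}{\rho(z)}\,d\big(v(z)^2\big)\le2\,[1+\ln(k\kappa M)]\,v(y)^2.\tag{17}$$
Since $\int_0^yv\le v(y)^2/2$, a further integration gives $2M^2\le1+\ln(k\kappa M)$. Using $\ln M\le(M^2-1)/2$ here and in (17), we obtain
$$M\le H,\qquad\rho'\le2Hv,\qquad\text{where }H^2=[1+2\ln(k\kappa)]/3.$$

(a) Take $c=1/12$, so that $k=12$ and $H^2\le2(1+\ln\kappa)$. We may use $\beta=2H$ and $B=\kappa H$. Then (10) holds, because
$$\epsilon+\eta(\beta+B)\le\epsilon+3\eta\kappa H\le\frac1{250}+3\sqrt{\frac2{249}}<0.273<\frac1e-\frac1{12}.$$

(b) Take $c=1/100$. All limits below are taken as $\kappa\to\infty$, and are uniform in $v$ and $\rho$. By (17), we may use
$$\beta=[2+2\ln(k\kappa H)]^{1/2}=(\sqrt2+o(1))\sqrt{\ln\kappa}.$$
We now sharpen the bound on $M$. Let $\lambda=1/\ln\kappa$, fix $y>0$, and put $z=\lambda v(y)$. If $y\le z$, then $\rho(y)\le y\rho'(y)\le\lambda\beta v(y)^2$.

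If $y>z$, then $\rho(y)/\rho(z)\le kH/\lambda^2$ by (15). Integrating (16) from $z$ to $y$ gives
$$\rho'(y)\le\beta v(z)+v(y)\,[2\ln(kH/\lambda^2)]^{1/2}.$$
Since $v'\ge1$, we have $y+v(z)\le(1+\lambda)v(y)$, and hence $yv(z)\le(1+\lambda)^2v(y)^2/4$. Combine these bounds with $\rho(y)\le y\rho'(y)$ and $y\le v(y)$. In both cases,
$$\frac{\rho(y)}{v(y)^2}\le\frac{(1+\lambda)^2\beta}{4}+[2\ln(kH/\lambda^2)]^{1/2}=\left(\frac{\sqrt2}4+o(1)\right)\sqrt{\ln\kappa}.$$
We may take $B$ to be $\kappa$ times this bound. If $\epsilon\kappa^2\ln\kappa\le1$, the left side of (10) is then at most $\sqrt2/4+o(1)$. Since $\sqrt2/4<0.354$ and $1/e-c>0.357$, condition (10) holds for large $\kappa$. Q.E.D.

The two theorems locate the threshold. Let $\delta^*(\kappa)$ be the least number in [0,1] such that every density of ratio at most $\kappa$ has a continuous equilibrium at every $\delta\in(\delta^*(\kappa),1)$. Then $\delta^*(\kappa)<1$ for all $\kappa$, and for large $\kappa$,
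$$\frac{1}{\kappa^2\ln\kappa}\ \le\ 1-\delta^*(\kappa)\ \le\ \frac{4+o(1)}{\kappa^2\ln\kappa}.$$

In the range covered by Theorem 2, the conclusion of Ausubel and Deneckere's existence theorem can be strengthened. The seller need never randomize or recall her last offer, even off the equilibrium path, and her problem satisfies Berge's original hypotheses. In the range covered by Theorem 1, no smoothness assumption on the density would deliver the stronger conclusion.

## 3. A Version of the Theorem for a Fixed Distribution.

The examples above vary with $\kappa$ and $\delta$. We now hold the distribution fixed and ask whether enough patience always produces a continuous equilibrium. We assume that $v$ lies between two multiples of a power, the condition used by Ausubel and Deneckere (1989) for their uniform Coase conjecture. The answer then depends on the elasticity of $v$.

**Theorem 3:** Suppose that, for some $\alpha>0$, the ratio $v(y)/y^\alpha$ is bounded above and away from zero on (0,1]. Suppose also that $v$ is Lipschitz in a neighborhood of 1. The following are equivalent:

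(a) a continuous equilibrium exists for all $\delta$ sufficiently close to one;

(b) a continuous equilibrium exists for each $\delta$ in some sequence tending to one;

(c) $v$ is locally Lipschitz on (0,1], and $yv'(y)/v(y)$ is essentially bounded.

**Proof:** Clearly (a) implies (b). Assume (b). Along the sequence, Lemma 2(b) gives $\sigma(1)\to0$, and Lemma 2(a) then gives $t(1)\to1$. By Lemma 1(c), $v$ is locally Lipschitz on (0,1), and hence on (0,1].

Now fix one of the equilibria. Recall that $T(y)-y\ge R(y)/v(y)$. By (5) and Lemma 1(b), for almost every $y<t(1)$,
$$\frac{yv'(y)}{v(y)}\le\frac{yv(y)}{R(y)}\le\frac{2v(y)}{\epsilon v(y/2)}.$$
The right side is bounded by hypothesis. On $[t(1),1]$, the function $v$ is positive and Lipschitz. This proves (c).

Assume (c), and take $c=1/12$ in Lemma 3. The function $L$ is at least a constant times $y^{\alpha+1}$. So $v^2/L$ is at most a constant times $y^{\alpha-1}$, and is integrable. Every $\rho\in\mathcal S$ has $\rho''\le v^2/L$. Hence $\rho'/v$ and $\rho/(yv)$ are bounded, uniformly over $\mathcal S$. By (c), so is $\rho v'/v^2$. Thus $\beta$ and $B$ can be chosen finite and independent of $\delta$, and (10) holds for all $\delta$ near one. Q.E.D.

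Suppose, for instance, that $F$ has a continuous density that is positive at 0 and at 1. Theorem 3 says that continuous equilibria exist for all $\delta$ near one if and only if the density has no zero. The density $12(x-1/2)^2$ therefore has no continuous equilibrium once the players are sufficiently patient.

## 4. Conclusion.

The construction in Lemma 3 is informative even when a closed-form equilibrium is available. Let valuations be uniform, so that $v(y)=y$, and let $\delta\ge0.996$. Theorem 2(a) supplies a continuous equilibrium. For $y$ near 1 we have $P(y)>\sigma(1)$, and hence $A(y)=\{Q\}$. By (14),
$$P'(y)=\frac{\epsilon y}{Q-y}.$$
This is therefore not the linear equilibrium of Stokey and of Sobel and Takahashi.

For each $\lambda\in(0,1]$, the functions $P(\lambda y)/\lambda$, $R(\lambda y)/\lambda^2$ and $\sigma(\lambda y)/\lambda$ also solve (1) and (2). For $\lambda$ near one, their reservation prices have the distinct slopes $\epsilon\lambda/(Q-\lambda)$ at $y=1$. So for $\delta\ge0.996$, the uniform distribution has a continuum of continuous equilibria. In particular, the uniqueness that Gul, Sonnenschein and Wilson obtain from analytic strategies does not extend to continuous ones.

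Theorems 1 and 2 determine the order of $1-\delta^*(\kappa)$, but not its constant. We leave open whether $(1-\delta^*(\kappa))\kappa^2\ln\kappa$ converges and, if it does, where in [1,4] the limit lies.
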